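# Clamping Improves Every Belief Propagation Fixed Point of a Log-supermodular Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weller and Jebara (2014) proved that in an attractive binary pairwise model, clamping a variable and adding the optimum Bethe partition functions of the two sub-models never lowers the Bethe approximation. We strengthen this in three ways. First, the result holds for log-supermodular factors of any arity, over any number of ordered labels. Second, no global optimization is needed: from *any* fixed point of belief propagation, continuing to pass messages after the clamp converges and improves the estimate. Third, the improvement is at least an explicit factor, with one term for each independent cycle. This factor is exact on a single cycle and is earned in one sweep of updates. We also prove a converse. Clamping is always safe for a family of positive factors if and only if some ordering of the labels makes them all log-supermodular.

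## 1 Introduction

The partition function $Z$ of a graphical model is hard to compute, and it is often estimated by belief propagation (BP). Each BP fixed point supplies an estimate, and the largest of these is the Bethe partition function $Z_B$. A natural refinement is to *clamp* a variable $X_i$ to each of its labels and add the estimates for the sub-models. When each sub-model is solved to global optimality, the sum is written $Z_B^{(i)}$.

The main theorem of Weller and Jebara (2014, Theorem 5) states that $Z_B\le Z_B^{(i)}$ for attractive binary pairwise models. It compares global optima, which BP need not find, and it does not say how much is gained. Its authors also asked how far it extends beyond binary pairwise models.

Here we address all three points. In the original setting, our bound reads
$$
Z_B\prod_{(j,k)\notin T}\bigl(1+\rho_{i\leadsto j}\,\rho_{jk}\,\rho_{i\leadsto k}\bigr)\;\le\; Z_B^{(i)}\;\le\; Z. \tag{1}
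$$
Here $T$ is any spanning tree of the (connected) graph, and the product runs over the remaining edges. The number $\rho_{jk}\ge0$ is the correlation coefficient of the optimum Bethe belief on edge $(j,k)$, and $\rho_{i\leadsto j}$ is the product of these coefficients along the tree path from $i$ to $j$. We prove a gain of the same form at every BP fixed point, optimal or not, of every log-supermodular model.

We fix notation in §2. In §3, we identify message configurations from which every BP update raises the estimate. In §4, we show that clamping at a fixed point produces such a configuration, and deduce the main result, Theorem 8. In §5, we prove the converse and give two counterexamples to further extensions.

### 1.1 Related work

Sudderth et al. (2007) conjectured $Z_B\le Z$ for attractive binary models. Ruozzi (2012) proved it for log-supermodular factors using graph covers, and later treated continuous variables (Ruozzi, 2017). We recall, but have not been able to confirm, that the latter paper also obtains the bare inequality $Z_B\le Z_B^{(i)}$ from covers. We therefore claim no priority for that corollary. Our contributions are the guarantee for BP itself at every fixed point, the explicit gain, and the converse.

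Watanabe (2026) recently decomposed the Bethe error of balanced Ising models, showing that $Z_B<Z$ whenever there is a cycle. By (1), a strict and explicit gain already comes from clamping one variable anywhere in the component of that cycle.

Eaton and Ghahramani (2009) combined BP with recursive clamping. Weller and Domke (2016) proved that clamping improves the tree-reweighted and mean field bounds. For mean field, they observed that the guarantee survives local optimization if one starts from the parent solution. Theorem 8 is a counterpart for BP.

Our method is closest to that of Koehler (2019), who built on Dembo and Montanari (2010). For ferromagnetic Ising models with fields of one sign, he showed that the message form of the Bethe free energy is monotone on pre- and post-fixed points of BP. In §3 we carry this idea to arbitrary fields, arities and label sets. The graph on pairs of labels in §5.1 is adapted from Kolmogorov and Živný (2013).

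## 2 Preliminaries

Variable $X_j$ takes labels in $\{0,\dots,L_j-1\}$, and
$$
p(x)=\frac1Z\prod_j\phi_j(x_j)\prod_\alpha\psi_\alpha(x_\alpha).
$$
Unless stated otherwise, the factors $\psi_\alpha$ are strictly positive. The singleton potentials $\phi_j$ are non-negative and not identically zero. The *factor graph* has a *link* $(j,\alpha)$ whenever $j\in\alpha$, and $d_j$ is the number of links at $j$.

**Definition 1.** A function $f\ge0$ is *log-supermodular* if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A model is log-supermodular if all its factors are.

For binary pairwise models, this means attractive. The property is preserved by multiplying by non-negative functions of single variables, by fixing variables, and by reversing all label orders at once.

We use the FKG inequality (Fortuin et al., 1971). If $P$ is a log-supermodular distribution on a product of finite chains and $f,h$ are non-decreasing, then $\mathbb E_P[fh]\ge\mathbb E_Pf\,\mathbb E_Ph$. It applies in particular to every distribution on a single chain.

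Let $S$ denote entropy, and set $0\log0=0$. Then $\log Z_B$ is the maximum of
$$
\mathcal G(b)=\sum_\alpha\bigl(\mathbb E_{b_\alpha}\log\psi_\alpha+S(b_\alpha)\bigr)+\sum_j\bigl(\mathbb E_{b_j}\log\phi_j-(d_j-1)S(b_j)\bigr)
$$
over distributions $b_\alpha,b_j$ such that $b_\alpha$ has marginal $b_j$ for each $j\in\alpha$.

### 2.1 Messages and their estimate of the partition function

Each link $(j,\alpha)$ carries two messages, which are strictly positive functions of $x_j$. An *update* of a directed link $e$ replaces $\mu_e$ by $\hat\mu_e$, up to an arbitrary positive constant, where
$$
\hat\mu_{j\to\alpha}=\prod_{\beta\ni j,\ \beta\neq\alpha}\mu_{\beta\to j},\qquad
\hat\mu_{\alpha\to j}(x_j)=\sum_{x_{\alpha\setminus j}}\psi_\alpha(x_\alpha)\prod_{k\in\alpha\setminus j}\phi_k(x_k)\,\mu_{k\to\alpha}(x_k). \tag{2}
$$
This is ordinary BP, with $\phi_j$ kept outside the messages so that they stay positive after clamping. A *schedule* is a sequence of updates in which every directed link occurs infinitely often. A *fixed point* satisfies $\hat\mu_e\propto\mu_e$ for all $e$.

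For any messages, define
$$
N_j=\sum_{x_j}\phi_j\prod_{\alpha\ni j}\mu_{\alpha\to j},\qquad
N_\alpha=\sum_{x_\alpha}\psi_\alpha\prod_{j\in\alpha}\phi_j\,\mu_{j\to\alpha},\qquad
N_{j\alpha}=\sum_{x_j}\phi_j\,\mu_{\alpha\to j}\,\mu_{j\to\alpha}.
$$
The usual BP estimate of $Z$ is
$$
\Phi(\mu)=\frac{\prod_jN_j\prod_\alpha N_\alpha}{\prod_{(j,\alpha)}N_{j\alpha}}.
$$
Rescaling a message does not change $\Phi$.

The *beliefs* $b_j$ and $b_\alpha$ are the normalized summands of $N_j$ and $N_\alpha$. At a fixed point, (2) shows that the $j$-marginal of $b_\alpha$ and the normalized summand of $N_{j\alpha}$ both equal $b_j$. The following facts are standard (see Yedidia et al., 2005), and are proved in the Appendix.

**Lemma 2.**

*(i) At a fixed point, $\log\Phi(\mu)=\mathcal G(b)$. Hence $\Phi(\mu)\le Z_B$.*

*(ii) At a fixed point, $Zp(x)=\Phi(\mu)\prod_jb_j(x_j)^{1-d_j}\prod_\alpha b_\alpha(x_\alpha)$ whenever $p(x)>0$.*

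*(iii) Some fixed point has $\Phi(\mu)=Z_B$.*

*(iv) If potentials and factors decrease pointwise to non-negative limits, then $Z_B$ converges to its value for the limit model.*

### 2.2 Clamps, warm starts and return correlations

To clamp $X_i$ to a set $U$ of labels is to multiply $\phi_i$ by the indicator $\mathbf 1_U$. We write $Z_B^{(i)}=\sum_aZ_B|_{X_i=a}$, where labels with $\phi_i(a)=0$ contribute zero.

**Definition 3.** A *tilt* of $X_i$ multiplies $\phi_i$ by a monotone function $g\ge0$ with $\phi_ig\not\equiv0$. We write $\Phi^g$ for the estimate in the tilted model. Given a fixed point $\mu$ of the original model, a *warm start* runs BP on the tilted model from $\mu$. Its limit is written $\mu^g$. For $g=\mathbf 1_U$ we write $\Phi^U$ and $\mu^U$.

Let $T$ be a spanning tree of the component of $i$ in the factor graph, chosen to contain all links at $i$. Let $\mathcal C$ be the set of *chords*, meaning the links of that component outside $T$.

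**Definition 4.** For a chord $\ell=(j,\alpha)$, walk from $i$ to $\alpha$ in $T$, cross to $j$, and return to $i$ in $T$. Write this walk as $i=j_0,\alpha_1,j_1,\dots,\alpha_r,j_r=i$. Given fixed point beliefs $b$, form the Markov chain whose $s$th consecutive pair is distributed as $(X_{j_{s-1}},X_{j_s})$ under $b_{\alpha_s}$. Call its first and last states $Y_\ell$ and $Y'_\ell$. Both have law $b_i$.

For a set $U$ with $0<b_i(U)<1$, the *return correlation* $w_\ell$ is the correlation coefficient of $\mathbf 1_U(Y_\ell)$ and $\mathbf 1_U(Y'_\ell)$.

Correlation coefficients multiply along a binary Markov chain. So in a binary model, $w_\ell$ is the product of the belief correlations along the walk.

## 3 Belief Propagation as Monotone Ascent

For positive functions of one variable, write $f\preceq f'$ if $f'/f$ is non-decreasing. Write $\mu\preceq\mu'$ if this holds on every directed link. We say that $\mu$ is *rising* if $\mu\preceq\hat\mu$.

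**Lemma 5.** *In a log-supermodular model, $\mu\preceq\mu'$ implies $\hat\mu\preceq\hat\mu'$. Also, for given messages, a non-decreasing tilt can only raise $\hat\mu$ in the order $\preceq$.*

*Proof.* The claims are immediate for $\hat\mu_{j\to\alpha}$. For $\hat\mu_{\alpha\to j}$, either change multiplies the summand in (2) by a non-negative, non-decreasing function $h(x_{\alpha\setminus j})$.

Fix labels $a<a'$ of $X_j$. Let $P$ be the distribution on $x_{\alpha\setminus j}$ proportional to the old summand at $x_j=a$, and let $r=\psi_\alpha(a',\cdot)/\psi_\alpha(a,\cdot)$. By Definition 1, $P$ is log-supermodular and $r$ is non-decreasing. The ratio of the new value of $\hat\mu_{\alpha\to j}$ to the old is $\mathbb E_Ph$ at $a$, and $\mathbb E_P[rh]/\mathbb E_Pr$ at $a'$. By FKG, the second is at least the first. □

The next identity holds in every model.

**Lemma 6.** *Let $e$ and $\bar e$ be the two directions of a link $(j,\alpha)$. Put $r_e=\hat\mu_e/\mu_e$, $r_{\bar e}=\hat\mu_{\bar e}/\mu_{\bar e}$ and $P\propto\phi_j\mu_e\mu_{\bar e}$. Updating $e$ multiplies $\Phi$ by*
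$$
\frac{\mathbb E_P[r_er_{\bar e}]}{\mathbb E_Pr_e\;\mathbb E_Pr_{\bar e}}. \tag{3}
$$

*Proof.* The message $\mu_e$ occurs in just two terms of $\Phi$. One is the denominator $N_{j\alpha}=\sum\phi_j\mu_e\mu_{\bar e}$. The other is the normalizer $N_j$ or $N_\alpha$ of the node that $e$ enters, which by (2) equals $\sum\phi_j\mu_e\hat\mu_{\bar e}$. Note that $\hat\mu_{\bar e}$ does not depend on $\mu_e$. Replacing $\mu_e$ by $r_e\mu_e$ therefore multiplies the first term by $\mathbb E_Pr_e$, and the second by $\mathbb E_P[r_er_{\bar e}]/\mathbb E_Pr_{\bar e}$. □

**Theorem 7.** *Run BP on a log-supermodular model from rising messages. The messages converge, up to scale, to a fixed point $\mu^\infty$ that does not depend on the schedule. The estimate $\Phi$ never decreases, and it tends to $\Phi(\mu^\infty)\le Z_B$.*

*Proof.* Updating $e$ raises $\mu_e$ to $\hat\mu_e$, and by Lemma 5 it can only raise $\hat\mu$. So the messages remain rising. Both $r_e$ and $r_{\bar e}$ are thus non-decreasing at every step, and (3) is at least 1 by FKG on a chain.

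Each ratio $\mu_e(a+1)/\mu_e(a)$ is non-decreasing in time. Put $K=\max_\alpha(\max\psi_\alpha/\min\psi_\alpha)$. By (2) and $\mu\preceq\hat\mu$, this ratio is at most $K$ for $e=\alpha\to j$, and hence at most $K^{d_j-1}$ for $e=j\to\alpha$. The normalized messages therefore converge to a positive limit. It is a fixed point, since (2) is continuous and every $e$ is updated infinitely often. Lemma 2(i) gives $\Phi(\mu^\infty)\le Z_B$.

Finally, by Lemma 5, any fixed point above the initial messages lies above every iterate. So $\mu^\infty$ is the least such fixed point, whatever the schedule. □

## 4 Log-supermodular Models

### 4.1 Clamping raises the estimate at every fixed point

Our main result is the following.

**Theorem 8.** *Let $\mu$ be any BP fixed point of a log-supermodular model. Split the labels of any variable $X_i$ into $U=\{a\ge t\}$ and $\bar U=\{a<t\}$, with $q=b_i(U)\in(0,1)$. Then both warm starts converge, under every schedule. For every choice of $T$, all $w_\ell\ge0$, and*
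$$
\frac{\Phi^U(\mu^U)}{\Phi(\mu)}\ge q\prod_{\ell\in\mathcal C}\Bigl(1+\frac{1-q}{q}\,w_\ell\Bigr),\qquad
\frac{\Phi^{\bar U}(\mu^{\bar U})}{\Phi(\mu)}\ge(1-q)\prod_{\ell\in\mathcal C}\Bigl(1+\frac{q}{1-q}\,w_\ell\Bigr). \tag{4}
$$
*Consequently,*
$$
\Phi^U(\mu^U)+\Phi^{\bar U}(\mu^{\bar U})\;\ge\;\Phi(\mu)\prod_{\ell\in\mathcal C}(1+w_\ell). \tag{5}
$$

We derive it from a statement about arbitrary tilts.

**Theorem 9.** *Let $\mu$ be a fixed point of a log-supermodular model, and let $g$ be a tilt of $X_i$. Put*
$$
\bar g=\mathbb E_{b_i}g,\qquad \kappa_\ell=\mathbb E[g(Y_\ell)g(Y'_\ell)]/\bar g^{\,2}.
$$

*(i) The warm start converges to a fixed point $\mu^g$ that does not depend on the schedule. Its estimate begins at $\bar g\,\Phi(\mu)$ and never decreases.*

*(ii) Every $\kappa_\ell\ge1$, and $\Phi^g(\mu^g)\ge\bar g\,\Phi(\mu)\prod_{\ell\in\mathcal C}\kappa_\ell$. A suitable schedule meets this bound after at most one update per link.*

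*Proof.* By reversing all label orders if necessary, assume that $g$ is non-decreasing.

(i) In the original model $\hat\mu\propto\mu$. By Lemma 5, $\mu$ is rising in the tilted model, so Theorem 7 applies. The tilt multiplies each of $N_i$, $N_\alpha$ and $N_{i\alpha}$, for $\alpha\ni i$, by $\bar g$, and changes no other term. Hence $\Phi^g(\mu)=\bar g\,\Phi(\mu)$.

(ii) Since $\Phi^{cg}=c\,\Phi^g$ for constants $c>0$, we may assume $\bar g=1$. Root $T$ at $i$, and let $\pi(\alpha)$ be the parent variable of factor $\alpha$. If $i\in\alpha$ then $\pi(\alpha)=i$, because $T$ contains all links at $i$.

Set $g_i=g$. For each child $k$ of $\alpha$, set
$$
g_k(x_k)=\mathbb E_{b_\alpha}\bigl[g_{\pi(\alpha)}(X_{\pi(\alpha)})\mid X_k=x_k\bigr]. \tag{6}
$$
The conditional law here is the normalized summand of $\hat\mu_{\alpha\to k}(x_k)$ in the original model, so it is defined even if $\phi_k(x_k)=0$. By induction, $g_k$ is positive and has mean 1 under $b_k$. It is non-decreasing by the argument of Lemma 5.

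*The sweep.* Visit the factors of $T$ in order of depth. At $\alpha$, first update $\pi(\alpha)\to\alpha$, unless $\pi(\alpha)=i$. Then update $\alpha\to k$ for every child $k$. Once all factors have been visited, update $j\to\alpha$ for every chord $(j,\alpha)$.

We claim that, up to scale, each of these updates on a link $(j,\alpha)$ multiplies the message by $g_j$. This follows by induction along the sweep:

- When $j\to\alpha$ is updated, $j\ne i$ and $\alpha$ is not the parent of $j$. The only changed message into $j$ is the one from its parent, which has been multiplied by $g_j$.
- When $\alpha\to k$ is updated, the only changed weight among $\phi_l\,\mu_{l\to\alpha}$, $l\in\alpha$, is that of $l=\pi(\alpha)$. It has been multiplied by $g_{\pi(\alpha)}$, so (6) gives the claim.

*The estimate after the sweep.* We compare each term of $\Phi^g$ with the same term of $\Phi(\mu)$. Terms outside the component of $i$ are untouched. Inside it, exactly one function in the summand of each $N_j$ and each $N_{j\alpha}$ has been multiplied by $g_j$. These terms are unchanged, since $\mathbb E_{b_j}g_j=1$. The term $N_\alpha$ has been multiplied by
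$$
\mathbb E_{b_\alpha}\Bigl[g_{\pi(\alpha)}\prod_{j:\,(j,\alpha)\in\mathcal C}g_j\Bigr]\;\ge\;\prod_{j:\,(j,\alpha)\in\mathcal C}\mathbb E_{b_\alpha}\bigl[g_{\pi(\alpha)}\,g_j\bigr]. \tag{7}
$$
The inequality is FKG, applied repeatedly to the log-supermodular probability distribution $g_{\pi(\alpha)}b_\alpha$.

Now take a chord $\ell=(j,\alpha)$, and consider the step from $\pi(\alpha)$ to $j$ in its Markov chain. Conditional on the two states of this step, $Y_\ell$ and $Y'_\ell$ are independent. By (6), the conditional means of $g(Y_\ell)$ and $g(Y'_\ell)$ are $g_{\pi(\alpha)}$ and $g_j$. Hence
$$
\kappa_\ell=\mathbb E_{b_\alpha}[g_{\pi(\alpha)}\,g_j],
$$
which is at least 1 by FKG for $b_\alpha$.

Multiplying (7) over $\alpha$ shows that the estimate after the sweep is at least $\Phi(\mu)\prod_\ell\kappa_\ell$. Extend the sweep to a schedule and apply (i). □

*Proof of Theorem 8.* For $g=\mathbf 1_U$ we have $\bar g=q$ and $\kappa_\ell=1+\frac{1-q}{q}w_\ell$. So Theorem 9 gives $w_\ell\ge0$ and the first half of (4). The second half follows from $g=\mathbf 1_{\bar U}$, since complementing both events preserves their correlation.

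Let $R$ equal $(1-q)/q$ with probability $q$, and $q/(1-q)$ otherwise. Then $\mathbb ER=1$, so $\mathbb ER^k\ge1$ for all integers $k\ge0$ by Jensen's inequality. The two bounds in (4) add up to
$$
\mathbb E\prod_{\ell\in\mathcal C}(1+Rw_\ell)=\sum_{D\subseteq\mathcal C}\mathbb E\bigl[R^{|D|}\bigr]\prod_{\ell\in D}w_\ell\;\ge\;\prod_{\ell\in\mathcal C}(1+w_\ell).\qquad\square
$$

### 4.2 Consequences for the Bethe and true partition functions

**Theorem 10.** *Every log-supermodular model satisfies $Z_B\le Z_B^{(i)}\le Z$ for every $i$. Moreover, in the setting of Theorem 8, repeated warm starts give fixed points $\mu^a$ of the sub-models $X_i=a$ such that*
$$
\Phi(\mu)\prod_{\ell\in\mathcal C}(1+w_\ell)\;\le\sum_{a:\,\phi_i(a)>0}\Phi^{\{a\}}(\mu^a)\;\le\;Z_B^{(i)}\;\le\;Z. \tag{8}
$$
*In particular, (8) holds at a fixed point with $\Phi(\mu)=Z_B$.*

*Proof.* Apply (5). Each clamped model is again log-supermodular and comes with a fixed point. While it allows more than one label of $X_i$, split it again at a threshold. By (5), the total estimate does not fall. This gives the first inequality, and Lemma 2(i) gives the second.

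Choosing $\mu$ by Lemma 2(iii) yields $Z_B\le Z_B^{(i)}$, which is trivial if $X_i$ has only one allowed label. Apply this inequality to the other variables in turn. Once all variables are clamped, the Bethe approximation is exact, so $Z_B^{(i)}\le Z$. □

To obtain (1), extend a spanning tree of the pairwise graph to the factor graph. Attach each remaining edge to one of its endpoints, choosing $i$ when possible. If all edges are strictly attractive and all $\phi_j>0$, then every $\rho_{jk}>0$. In that case $Z_B^{(i)}>Z_B$ *exactly when the component of $i$ contains a cycle*, since the Bethe approximation is exact on a tree component.

*Sharpness.* Take a pairwise model consisting of cycles that share only a binary variable $X_i$. Summing the identity in Lemma 2(ii) around each cycle gives
$$
Z|_{X_i=a}=\Phi(\mu)\,b_i(a)\prod_{\ell\in\mathcal C}\frac{\Pr(Y_\ell=Y'_\ell=a)}{b_i(a)^2}.
$$
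These are the lower bounds in (4), and by Theorem 10 the left side is an upper bound on the clamped estimate. So both parts of (4) are equalities, for any number of cycles and any fields.

The displayed identity does not use attractiveness. For one cycle of binary variables with edges of either sign, it recovers the known formula (Weiss, 2000; Sudderth et al., 2007)
$$
Z=\Phi(\mu)\Bigl(1+\prod_{(j,k)}\rho_{jk}\Bigr). \tag{9}
$$
Thus (1) and (5) are exact on a single attractive binary cycle.

Theorem 9 also controls marginals, and the dependence of $Z_B$ on a singleton potential.

**Corollary 11.** *In a log-supermodular model:*

*(i) Every fixed point satisfies $|p(X_i\ge t)-b_i(X_i\ge t)|\le1-\Phi(\mu)/Z$ for all $i$ and $t$.*

*(ii) As a function of $\phi_i$, $Z_B$ is convex on every segment with positive endpoints $\phi\preceq\phi'$.*

*Proof.* (i) Put $c=\Phi(\mu)/Z$ and $q=b_i(X_i\ge t)$. The cases $q\in\{0,1\}$ are trivial. Otherwise, (4) and Theorem 10 for the clamped models give $p(X_i\ge t)\ge cq$ and $p(X_i<t)\ge c(1-q)$. The claim follows.

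(ii) Let $\phi^s=(1-s)\phi+s\phi'$. Each ratio $\phi^{s'}/\phi^s$ is monotone. Apply Theorem 9(i) at an optimal fixed point for $\phi^s$ to get
$$
Z_B(\phi^{s'})\ge Z_B(\phi^s)\,\mathbb E_{b_i}[\phi^{s'}/\phi^s].
$$
The right side is affine in $s'$, with equality at $s'=s$. So there is a supporting line at every point. □

## 5 Limits of Clamping

### 5.1 Log-supermodularity is necessary

Let $\Gamma$ be any family of strictly positive functions, of any arities, over a finite unordered label set. A *$\Gamma$-model* applies members of $\Gamma$ to tuples of distinct variables, and has arbitrary positive singleton potentials.

**Theorem 12.** *Exactly one of the following holds.*

*(a) Some total order on the labels makes every member of $\Gamma$ log-supermodular. Then $Z_B\le Z_B^{(i)}\le Z$ for every $\Gamma$-model and every $i$.*

*(b) Some $\Gamma$-model and variable satisfy $Z_B^{(i)}<Z_B<Z$, so clamping both lowers and worsens the approximation.*

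*Proof.* Theorem 10 gives the conclusion in (a), which excludes (b). It remains to show that one of the two cases occurs.

A *context* consists of some $\psi\in\Gamma$, an ordered pair of distinct argument positions, and values $z$ for the other arguments. For ordered pairs $u=(a,a')$ and $v=(c,c')$ of distinct labels, put
$$
\Delta(u,v)=\log\frac{\psi(a,c,z)\,\psi(a',c',z)}{\psi(a,c',z)\,\psi(a',c,z)}.
$$
Write $\bar u=(a',a)$. Reversing either pair changes the sign of $\Delta$.

Form a graph $\mathcal K$ on the ordered pairs, with loops allowed, by joining $u$ to $v$ if $\Delta(u,v)>0$ in some context. It is undirected, since the two positions may be swapped. The map $u\mapsto\bar u$ is an automorphism of $\mathcal K$.

*Case 1: some $u$ is connected to $\bar u$.* Take a walk $u=u_0,\dots,u_k=\bar u$, retracing an edge if needed so that $k\ge3$. Build a cycle of variables $X_0,\dots,X_{k-1}$, with $X_k=X_0$. Between $X_{s-1}$ and $X_s$, place a factor witnessing $\Delta(u_{s-1},u_s)>0$, with fresh variables in its other positions. For now, use 0/1 singleton potentials to fix the fresh variables at $z$ and to restrict each $X_s$ to the labels in $u_s$.

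Order the two labels of $X_s$ as in $u_s$, for $s<k$. The result is a binary cycle with exactly one repulsive edge. The belief on an edge has the same cross ratio as its factor, so the product in (9) is negative. At an optimal fixed point this gives $Z<Z_B$. Clamping $X_0$ leaves a path, so $Z_B^{(0)}=Z<Z_B$.

In the same way, a closed walk of length four along one edge of $\mathcal K$ gives a strictly attractive cycle, for which $Z_B<Z$. Both $Z$ and $Z_B$ multiply over components. Adding enough disjoint copies of the second model to the first therefore gives $Z_B^{(0)}<Z_B<Z$. By Lemma 2(iv), these strict inequalities survive when the zeros in the singleton potentials are replaced by a small $\varepsilon>0$. So (b) holds.

*Case 2: no $u$ is connected to $\bar u$.* Reversal pairs up the components of $\mathcal K$. Choose one component from each pair, and call the members of the chosen components *arcs*. They form a tournament on the labels.

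For arcs $u$ and $v$, we have $\Delta(u,v)\ge0$ in every context. Otherwise $u$ would be joined to $\bar v$, making $\bar v$ an arc too.

Suppose the arcs $u_1,\dots,u_k$ form a directed cycle. For any context and any arc $v$, the sum $\sum_s\Delta(u_s,v)$ telescopes to zero, so each term is zero. Every arc inside a strongly connected component of the tournament lies on such a cycle. Hence $\Delta$ vanishes whenever either of its two pairs lies inside a strongly connected component.

The tournament orders its strongly connected components linearly. Refine this to a total order on the labels. Given two increasing pairs, either both are arcs or one lies inside a component, so $\Delta\ge0$. Thus each $\log\psi$ has increasing differences in every pair of arguments. On a product of chains this is equivalent to supermodularity (Topkis, 1978). So (a) holds. □

### 5.2 Two counterexamples

*Middle labels.* By (4), $Z_B|_{X_i=a}\ge b_i(a)\Phi(\mu)$ for the smallest and largest labels. This can fail for other labels, which is why Theorem 10 splits at thresholds.

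Take a triangle with $x_1\in\{0,1,2\}$, $x_2,x_3\in\{-1,1\}$ and all $\phi_j=1$. With $f=(-2,1,1)$ and $h=(-1,-1,2)$, use the log-supermodular factors
$$
1+\tfrac14f(x_1)x_2,\qquad 1+\tfrac14x_2x_3,\qquad 1+\tfrac14x_3h(x_1).
$$
Constant messages form a fixed point with uniform beliefs and $\Phi=12$. Yet $Z_B|_{X_1=1}=Z|_{X_1=1}=4-\frac1{16}<4=b_1(1)\Phi$.

*Permanents.* Once factors may vanish, clamping can lower the estimate even within a class where $Z_B\le Z$ always holds. The Bethe permanent of a 0/1 matrix $A$ is
$$
\operatorname{per}_B(A)=\max_\gamma\prod_{j,k}\gamma_{jk}^{-\gamma_{jk}}(1-\gamma_{jk})^{1-\gamma_{jk}},
$$
over doubly stochastic $\gamma$ supported on $A$. The objective is log-concave on this set (Vontobel, 2013), and $\operatorname{per}_B\le\operatorname{per}$ (Gurvits, 2011). By symmetry, the all-ones matrices $J_2$ and $J_3$ have values $1$ and $64/27$. Clamping a row means expanding along it.

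Let $A$ be the support pattern of
$$
\gamma=\frac18\begin{pmatrix}
6&2&0&0&0&0&0\\ 0&2&2&2&2&0&0\\ 0&2&3&3&0&0&0\\ 0&2&3&3&0&0&0\\ 2&0&0&0&2&2&2\\ 0&0&0&0&2&3&3\\ 0&0&0&0&2&3&3
\end{pmatrix}.
$$
Evaluating the objective at $\gamma$ gives $\operatorname{per}_B(A)\ge3^65^5/2^{18}>8.69$. After removing entries forced to be 0 or 1, the $(1,1)$ minor consists of two blocks $J_3$, and the $(1,2)$ minor of two blocks $J_2$. Expansion along the first row thus gives only $(64/27)^2+1<6.62$.

This refutes the conjecture that Bethe permanent vectors are pseudocodewords (Vontobel, 2013, §IX-A). Smarandache (2011, Theorem 14) showed that conjecture to be equivalent to the claim that row expansion never lowers $\operatorname{per}_B$. Vontobel's paper attributes a proof to her, but her paper claims only special cases.

## 6 Discussion

For a log-supermodular model, any tree of threshold clamps can be explored by BP alone, starting from any fixed point. The total over the leaves never falls as the tree grows, and never exceeds $Z$. For a single split, one may stop after any number of updates and still have a valid bound that is at least the parent's estimate.

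Two questions remain open here. Further splits use the limiting fixed points, and we give no rate of convergence to those limits. Also, Weller and Jebara (2014, Theorem 7) proved that, for attractive binary pairwise models, the maximum of $\mathcal G(b)-S(b_i)$ with $b_i$ held fixed is convex in $b_i$. Corollary 11(ii) gives a dual form of convexity at every arity, but we have not extended their statement itself to higher-order factors.

## Appendix: Proof of Lemma 2

(i) and (ii). At a fixed point, on labels with $\phi_j>0$, we have
$$
b_j=\frac{\phi_j\prod_{\alpha\ni j}\mu_{\alpha\to j}}{N_j},\qquad
\frac{b_\alpha}{\prod_{j\in\alpha}b_j}=\frac{\psi_\alpha}{N_\alpha}\prod_{j\in\alpha}\frac{N_{j\alpha}}{\mu_{\alpha\to j}}.
$$
Multiplying these identities over all $j$ and $\alpha$ gives (ii). For (i), take logarithms, average under $b_j$ and $b_\alpha$ respectively, and add. The message terms cancel because $b_\alpha$ has marginal $b_j$.

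(iii) Delete the labels with $\phi_j=0$, and let $b$ maximize $\mathcal G$. We first show that $b$ is strictly positive.

Suppose $b_j(a)=0$. In $b_j$ and in every $b_\alpha$ with $\alpha\ni j$, reset $x_j$ to $a$ with probability $\varepsilon$. The beliefs remain consistent, and each of these entropies rises by $\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. Their coefficients in $\mathcal G$ sum to $d_j-(d_j-1)=1$. So $\mathcal G$ increases for small $\varepsilon$, a contradiction. Next, if some $b_\alpha$ had a zero, mixing in a small amount of $\prod_{j\in\alpha}b_j$ would increase $\mathcal G$ for the same reason.

Hence there are Lagrange multipliers $\lambda_{j\alpha}(x_j)$ with
$$
b_\alpha\propto\psi_\alpha\prod_{j\in\alpha}e^{\lambda_{j\alpha}},\qquad b_j^{1-d_j}\propto\phi_j\prod_{\alpha\ni j}e^{-\lambda_{j\alpha}}.
$$
Set $\mu_{j\to\alpha}=e^{\lambda_{j\alpha}}/\phi_j$ and $\mu_{\alpha\to j}=\hat\mu_{\alpha\to j}$. Consistency gives $b_j\propto e^{\lambda_{j\alpha}}\mu_{\alpha\to j}$. Multiplying this over $\alpha\ni j$ and using the second relation yields $b_j\propto\phi_j\prod_\alpha\mu_{\alpha\to j}$. It follows that $\mu_{j\to\alpha}\propto\hat\mu_{j\to\alpha}$, so $\mu$ is a fixed point with beliefs $b$.

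Extend the messages to the deleted labels by (2), first from factors and then from variables. This does not affect $\Phi$, and (i) gives $\Phi(\mu)=Z_B$.

(iv) The objectives $\mathcal G$ are upper semicontinuous on a compact polytope, and decrease pointwise to the limit objective. Let $c$ be the limit of their maxima. The sets $\{\mathcal G\ge c\}$ are non-empty, compact and nested, so they have a common point. The limit objective is at least $c$ at that point, and at most $c$ everywhere. □
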